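# A dichotomy for the $p$-median problem with unary costs in graphs with forbidden patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classes of directed graphs defined by finitely many forbidden subgraphs, where subgraphs are compared after their sinks have been split. The $Y$-free graphs form one such class. We show that in every such class the $p$-median problem is either strongly NP-hard, or solvable by a randomized algorithm in time polynomial in the size of the graph and the largest cost. A decidable criterion tells which case occurs. In the second case the uncapacitated facility location problem, with arbitrary costs, is solvable in deterministic polynomial time. The main step is a decomposition theorem for the directed graphs whose intersection graph contains no locally induced long theta.

## 1. Introduction

Let $G=(V,E)$ be a directed graph without loops or parallel arcs; opposite arcs are allowed. Each arc has an integer cost between $0$ and $W$. In the *$p$-median problem* (pMP) the input also includes an integer $p$. We have to choose $p$ nodes, the *centers*, and for every other node an arc from it to a center, at minimum total cost. If the number of centers is free and each center has an opening cost, we obtain the *uncapacitated facility location problem* (UFLP).

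Baïou and Barahona [3] described the polytopes of both problems for $Y$-free graphs, and deduced that both are polynomially solvable there. These graphs have no opposite arcs and no subgraph $Y$, where $Y$ consists of two arcs entering a node and one arc leaving it.

In this paper we determine which forbidden configurations make the pMP tractable. A sink is a center in every solution, so it can be split without changing the problem, apart from a shift in $p$. We compare subgraphs after this operation and call them *patterns*. We prove that for every finite set of forbidden patterns one of the following holds.

- The class contains unions of arbitrarily many graphs whose intersection graphs are arbitrarily long thetas, and the pMP is strongly NP-hard.
- The pMP can be solved by a randomized algorithm in time polynomial in $|V|$ and $W$, and the UFLP can be solved in deterministic polynomial time.

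When a single connected pattern is forbidden, $Y$ turns out to be one of only two maximal patterns that give the second case. We also show that removing the randomization would give a deterministic polynomial algorithm for exact matching in general graphs. To our knowledge none is known; see [13, 15] for recent progress. We do not classify the UFLP in the first case, or the pMP with binary costs in the second.

The work that followed [3] has mostly concerned the integrality of specific linear systems. Stauffer [22] derived the result for $Y$-free graphs from matching theory. Baïou and Barahona characterized the graphs for which the natural relaxations of the UFLP [4] and the pMP [5] are integral, and the oriented graphs for which the directed odd cycle inequalities suffice [6]. Baïou, Beaudou, Li and Limouzy [7] proved that the UFLP remains NP-hard for some particular lists of forbidden subgraphs.

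Both problems are stable set problems. Alekseev [2] showed that the stable set problem stays NP-hard under finitely many forbidden induced subgraphs, unless one of them is a forest of paths and subdivided claws. When such a forest is excluded, polynomial algorithms were given by Abrishami et al. [1] for graphs with no large biclique, and by Chudnovsky and Rzążewski [11] for graphs with no large induced biclique. These are the closest results to ours. They do not treat a cardinality constraint. Moreover, our tractable classes may contain arbitrarily long induced claws, because the orientation of the arcs can prevent such claws from being joined into cycles.

We borrow several tools. Our decomposition is a relative of the extended strip decompositions of Chudnovsky and Seymour [12], and its use through matchings follows [10]. The function $\beta$ of Section 4 is a haven in the sense of [21]. Lemma 5 adapts an idea of Lozin and Razgon [17], and Lemma 6 is a version of the path argument of Gyárfás [16]. The use of Pfaffians for exact problems comes from [9, 18].

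We end this introduction with some definitions. Directed graphs have *nodes* and *arcs*, and undirected graphs have *vertices* and *edges*. Two arcs *conflict at* a node if that node is the tail of one of them and an end of the other. The *intersection graph* $I(G)$ has vertex set $E$, and two arcs are adjacent if they conflict. The solutions with $p$ centers are the stable sets of $I(G)$ of size $|V|-p$.

A *pattern* is a directed graph with at least one arc. We say that $G$ *contains* the pattern $F$ if there is an injection $\varphi$ from the arcs of $F$ to $E$ such that, for all arcs $a,b$ of $F$,

$$\operatorname{tail}a=\operatorname{tail}b\iff\operatorname{tail}\varphi(a)=\operatorname{tail}\varphi(b),$$

$$\operatorname{head}a=\operatorname{tail}b\iff\operatorname{head}\varphi(a)=\operatorname{tail}\varphi(b).$$

Equivalently, $F$ and some subgraph of $G$ become isomorphic when isolated nodes are deleted and each sink is split into sinks with one entering arc. The *components* of $F$ are the patterns given by the components of $I(F)$, and $F$ is *connected* if $I(F)$ is.

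For a set $\mathcal F$ of patterns, $\mathcal C(\mathcal F)$ is the class of graphs that contain no member of $\mathcal F$. The $Y$-free graphs are obtained by forbidding $Y$ and a pair of opposite arcs. Forbidding finitely many induced subgraphs of $I(G)$ also gives a class $\mathcal C(\mathcal F)$ with $\mathcal F$ finite.

A *theta* is an undirected graph made of two vertices joined by three internally disjoint paths. It is *$\ell$-long* if each path has more than $\ell$ edges.

The paper is organized as follows. In Section 2 we introduce local thetas and show that they lead to NP-hardness. Section 3 gives a way to find triangle-free subgraphs of $I(G)$. In Section 4 we decompose the graphs with no local theta, and in Section 5 we solve the pMP and the UFLP for them. The dichotomy is proved in Section 6.

## 2. Local thetas

Fix an integer $r\ge 3$. Let $R$ be an undirected graph. A map $\varphi:V(R)\to E$ is *$r$-local* if, for every connected set $A$ of at most $r$ vertices, it is an isomorphism from $R[A]$ onto an induced subgraph of $I(G)$. An *$r$-local theta* of $G$ is an $r$-local map from an $r$-long theta. The map need not be injective, and distant vertices may have conflicting images.

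**Lemma 1.** *Let $R$ be triangle-free and let $\varphi:V(R)\to E$ be $r$-local. One can construct in polynomial time a directed graph $D$ with $I(D)=R$, such that every connected pattern with at most $r$ arcs contained in $D$ is contained in $G$.*

*Proof.* Create an arc with two new ends for each vertex of $R$. For each ordered pair $a,b$ of adjacent vertices, identify the tail of $b$ with the tail of $a$, or with the head of $a$, whenever the corresponding ends of $\varphi(b)$ and $\varphi(a)$ coincide. Call these identifications *direct*.

Suppose that an end of $a$ is directly identified with the tail of $b$, and also with an end of a third arc $c$. Then $\varphi(b)$ and $\varphi(c)$ conflict, so $a,b,c$ is a triangle, which is impossible. Hence each node of $D$ is formed by a single end, by two tails, or by one tail and some heads directly identified with it.

It follows that $I(D)=R$ and that $D$ has no loops. Two parallel arcs would form a triangle with the arc leaving their head, so there are none. Finally, if $A$ is connected and $|A|\le r$, the restriction of $\varphi$ to $A$ satisfies the definition of containment. $\square$

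**Lemma 2.** *Suppose that $G$ has an $r$-local theta, and let $\ell\ge r$. Every loopless cubic multigraph $B$ has a subdivision $R$ with an $r$-local map $V(R)\to E$. Each edge of $B$ is replaced by a path whose length is even, greater than $\ell$, and bounded independently of $B$.*

*Proof.* Let $\Theta$ be the theta, let $a$ be one of its vertices of degree three, and let $P_1,P_2,P_3$ be its paths. At each vertex of $B$ label the three edge ends $1,2,3$. To an edge with labels $i,j$ associate a closed walk from $a$, as follows.

- If $i\ne j$, traverse the pair $P_i,P_j$ a total of $2\ell$ times.
- If $i=j$, traverse $P_i$, then the pair of other paths $2\ell$ times, and then $P_i$ again.

Each path is used an even number of times, so these walks have even length.

Subdivide each edge of $B$ according to its walk. This gives a homomorphism from $R$ to $\Theta$ that sends each path to a walk that never immediately reverses an edge. The cycles of $\Theta$ have length greater than $2r$, so a path with at most $r$ vertices is sent to an induced path. The composition with the local theta is therefore $r$-local. $\square$

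**Theorem 3.** *Let $\mathcal F$ consist of connected patterns with at most $r$ arcs. If some graph in $\mathcal C(\mathcal F)$ has an $r$-local theta, then the pMP is strongly NP-hard in $\mathcal C(\mathcal F)$.*

*Proof.* The following problem is NP-complete [8]: given a cubic graph $B_0$ with $n$ vertices and an integer $K$, is there a set $U$ of $n/2$ vertices with $|\delta(U)|\le K$? Since $|\delta(U)|\equiv|U|\pmod 2$, we may assume that $K\equiv n/2\pmod 2$ and $0\le K\le 3n/2$.

Let $N$ be the least odd integer greater than $K$. By repeatedly replacing a vertex with a triangle, expand each vertex of $B_0$ into a connected *cluster* of $N$ vertices. Let $B$ be the resulting cubic graph. Lemma 2 with $\ell=r$ and Lemma 1 give a subdivision $R$ of $B$ and a graph $D\in\mathcal C(\mathcal F)$ with $I(D)=R$.

Let $\lambda_e=1$ if the edge $e$ of $R$ lies on a path that replaces an edge of $B_0$, and let $\lambda_e=K+1$ otherwise. Give each vertex $v$ the weight $w(v)=\sum_{e\ni v}\lambda_e$. For a stable set $S$, call an edge *free* if it has no end in $S$, and let $q$ be the number of free edges. Then

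$$w(S)=\lambda(E(R))-\lambda(\text{free edges}),\qquad 2|S|+|S\cap V(B)|=|E(R)|-q. \tag{1}$$

Consider a path that replaces an edge of $B$. It has an odd number of free edges if and only if exactly one of its ends is in $S$. Whatever the status of its ends, its inner vertices can be chosen so that it has at most one free edge.

Let $j=(|E(R)|-K-Nn/2)/2$, which is an integer. We claim that $U$ exists if and only if $R$ has a stable set $S$ with $|S|=j$ and $w(S)\ge\lambda(E(R))-K$.

Given $S$, we have $q\le K$, and no edge of weight $K+1$ is free. So each cluster is contained in $S$ or disjoint from it. Let $U$ correspond to the clusters contained in $S$. Then $|\delta(U)|\le q$, and (1) gives $N|U|+q=Nn/2+K$. Since $0\le q\le K<N$, we obtain $|U|=n/2$.

Given $U$, extend the union of its clusters to a stable set with $q=|\delta(U)|$ free edges, all of weight one. Each of the $3n/2$ paths that replace edges of $B_0$ has an inner vertex in this set. Remove $(K-q)/2$ such vertices. By (1) the resulting set is as required.

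Thus it suffices to solve the pMP in $D$ with $p=|V(D)|-j$ and costs $3(K+1)-w$. $\square$

## 3. Tripods

We first isolate two exceptional configurations. A *knot* is a set of nodes of one of the following types, such that the listed arcs are the only arcs of $G$ with tail in the set.

- A *triangle knot* has nodes $u,v,w$ and arcs $(u,v),(v,w),(w,u)$.
- A *diamond* has nodes $z,u,v,w$ and arcs $(z,u),(u,v),(u,w),(v,z),(w,z)$.

In both cases $u,v,w$ are the *ports*. Knots are strong components of $G$, so they are disjoint. They have the following property.

**(K)** *For each port $x$, one can choose one arc leaving each other node of the knot so that these arcs induce a path in $I(G)$.*

In a diamond take $(v,z),(z,u),(w,z)$ for $x=u$, and $(w,z),(z,u),(u,v)$ for $x=v$. The other cases are symmetric or immediate.

A node is *ordinary* if it is not a sink and lies in no knot. A *cell* is a knot or an ordinary node. The *cell graph* $\Gamma$ has the cells as vertices, two cells being adjacent if an arc joins them. Two knots are never adjacent. We shall often use two facts. Conflicting arcs have their tails in equal or adjacent cells. The arcs with tails in a connected set of cells induce a connected subgraph of $I(G)$.

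Let $t_1,t_2,t_3$ be distinct cells of degree one in $\Gamma$, called *terminals*. A *tripod* consists of another cell, the *root*, and three paths of $\Gamma$ from the root to the terminals that are otherwise disjoint. These paths are its *legs*. For each edge of a leg one corresponding arc is chosen, called a *tripod arc*. A tripod is *good* if either

- the root is an ordinary node and at least two tripod arcs enter it, or
- the root is a knot and some port is entered by no tripod arc.

**Lemma 4.** *If there is a good tripod, then $I(G)$ has a connected triangle-free induced subgraph that contains, for each $i$, an arc with tail in $t_i$.*

*Proof.* A *dead end* of a tripod is an ordinary node of it that is the tail of no tripod arc. An arc $(u,w)$ leaving a dead end is *harmless* if $w$ is not an ordinary node of the tripod, or if $(w,u)$ is the only tripod arc leaving $w$.

Suppose first that in some good tripod every dead end has a harmless arc. Let $A$ consist of the tripod arcs, one harmless arc for each dead end, and for each knot of the tripod the arcs given by (K) for a port that no tripod arc enters. The head of each tripod arc is the tail of an arc of $A$, so $A$ is connected in $I(G)$.

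A triangle of $I(G)$ is either a directed triangle of $G$, or consists of two arcs leaving a node and a third arc incident with that node. If two arcs of $A$ leave a node, they are the two tripod arcs at an inner node of a leg, and no other arc of $A$ is incident with it. There is no directed triangle of $A$ inside a knot. There is none among the ordinary nodes either, because there the arcs of $A$ join consecutive nodes of a tree. So $A$ is as required.

It remains to find such a tripod. Call a good tripod *optimal* if it has the fewest cells and, subject to this, the fewest dead ends.

**Claim.** *Let $T$ be an optimal tripod with root $v$, and let $(u,w)$ be an arc leaving a dead end that is not harmless. Then $v$ is ordinary, and $(v,u)$ and $(w,v)$ are tripod arcs. Moreover, there are tripod arcs $(v',v)$, $(u',u)$, $(w',w)$ with tails outside $\{v,u,w\}$.*

*Proof.* The node $w$ is an ordinary node of $T$. Suppose that $u$ and $w$ lie on one leg, where $v$ is counted in every leg. Replace the segment between them by $(u,w)$. The tripod remains good: if $u=v$ it keeps two of its three entering arcs, and if $w=v$ the new arc enters $v$. So $u$ and $w$ are consecutive, and the replaced arc is $(w,u)$. Since another tripod arc leaves $w$, the number of dead ends has decreased, a contradiction.

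Hence $u$ and $w$ lie on different legs and differ from $v$. They are not terminals, because terminals have degree one. Add $(u,w)$ to $T$. Removing the segment between $v$ and $w$ gives a tripod $T'$ with root $u$. Removing instead the segment between $v$ and $u$ gives a tripod $T''$ with root $w$.

Two arcs of $T$ enter $u$, so $T'$ is good. By optimality $v$ and $w$ are consecutive in $T$, and the tail of the arc between them becomes a dead end in $T'$. If this tail is $v$, that arc enters $w$. If it is $w$, the other arc of $T$ at $w$ enters $w$. In both cases $T''$ is good, so $v$ and $u$ are consecutive in $T$.

As $u$ is a dead end, the arc between them is $(v,u)$. No arc leaves a knot, so $v$ is ordinary, and its other two tripod arcs enter it. One of these is $(w,v)$. So we are in the second case above, and the other tripod arc at $w$ enters $w$. $\square$

In the situation of the Claim, $T'$ and $T''$ are optimal too, since they only exchange the dead end $u$ for $w$ or $v$. Thus the situation is invariant under rotation of the directed triangle $v\to u\to w\to v$.

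Assume that every optimal tripod has a dead end with no harmless arc. By the Claim, this dead end is the head of the tripod arc leaving the root, and its out-neighbors are tails of tripod arcs entering the root. Applying this to $T,T',T''$ gives

$$N^+(u)\subseteq\{w,v'\},\qquad N^+(w)\subseteq\{v,u'\},\qquad N^+(v)\subseteq\{u,w'\}.$$

If $(u,v')$ is an arc, the same reasoning applies to the triangle $v\to u\to v'\to v$. It gives $N^+(v)\subseteq\{u,v''\}$, where $v''$ follows $v'$ on its leg. Since $v''\ne w'$, we get $N^+(v)=\{u\}$. By rotation, in any triangle given by the Claim, the predecessor of a node of out-degree two has out-degree one.

The set $\{v,u,w\}$ is not a knot, so we may assume that $u$ has out-degree two. Then $v$ has out-degree one. So do $w$ and $v'$, since their predecessor is $u$. Hence $\{v,u,w,v'\}$ is a diamond, although its nodes are ordinary. This contradiction proves the lemma. $\square$

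## 4. The structure of $G$, when $G$ has no local theta

For a set $K$ of cells, let $E(K)$ be the set of arcs with an end in a cell of $K$. A connected set $K$ is *large* if $|E(K)|>|E|/2$.

Let $X$ and $C$ be disjoint sets of cells. The components of $\Gamma-X-C$ are called *pieces*. We partition $E$ into *parts*: one part $E(K)$ for each piece $K$, and one part for each remaining arc. A part *meets* a cell if one of its arcs has an end there. For distinct $x,y\in C$, the union of the parts that meet both is the *link* $L(x,y)$, provided that it is not empty. A part, or its piece, is *pendant at* $x$ if $x$ is the only cell of $C$ that the part meets.

We call $(X,C)$ a *decomposition* if the following hold.

**(D1)** No piece is large, and each piece has at most two neighbors in $C$.

**(D2)** For each ordinary node in $C$, at most one link contains an arc entering it.

**(D3)** Each knot in $C$ is met by exactly three links. Each of them meets it in a single node, and these three nodes are its ports.

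**(D4)** No piece pendant at a diamond of $C$ sends arcs to two of its ports.

For the rest of this section $G$ has no $r$-local theta. We shall find a decomposition with $|X|\le k$, where

$$h=40r^3,\quad d=2h+rh^3,\quad d'=4d+4,\quad q=r+4,$$

$$b=3qd',\quad k=3h+d'(4b+12+3q).$$

Two large sets intersect or are adjacent. So $\Gamma-Z$ has at most one large component, and we denote it by $\beta(Z)$. If $Z\subseteq Z'$ and $\beta(Z')$ exists, then $\beta(Z')\subseteq\beta(Z)$. If $\beta(Z)$ does not exist for some $Z$ with $|Z|\le k$, then $(Z,\emptyset)$ is a decomposition. *So we assume that $\beta(Z)$ exists whenever $|Z|\le k$.*

For a set $S$ of cells, let $\rho(S)$ be the least size of a set $Z$ such that no large component of $\Gamma-Z$ meets $S$. The function $\rho$ is monotone and subadditive, and $\rho(S)\le|S|$. If $S$ meets every large set, then $\rho(S)>k$.

A node that is not a sink is *heavy* if the set $S$ of cells containing the tails of its entering arcs has $\rho(S)>d$.

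**Lemma 5.** *Fewer than $3h$ cells contain a heavy node.*

*Proof.* Otherwise choose heavy nodes in $3h$ different cells, and an arc leaving each. Their tails are distinct, so any $m$ of these arcs have at most $m$ conflicts. Thus they induce a 3-colorable graph, and we can find $h$ of them, $a_1,\dots,a_h$, with no conflict.

For each pair $i<j$ we construct $h$ induced paths of $I(G)$ from $a_i$ to $a_j$. The *end zone* of such a path is the set of its inner vertices at distance at most $r$ from one of its ends.

The paths are built one at a time. Let $Z$ consist of the cells that contain an end of some $a_l$, or the tail of an arc in an earlier end zone. Then $|Z|\le d$. So $\beta(Z)$ contains the tail of an arc entering $\operatorname{tail}a_i$, and likewise for $a_j$. We take a shortest path from $a_i$ to $a_j$ whose inner vertices have their tails in $\beta(Z)$. In this way different end zones have disjoint sets of tails, and none of these tails is an end of an arc $a_l$.

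Let $\Theta_0$ be the theta whose paths have $r+1$ edges. Map its $3r+2$ vertices to $a_1,\dots,a_h$ by a uniformly random injection. For each edge choose, uniformly and independently, one of the $h$ corresponding paths. This gives a map to $E$ from a subdivision $\Theta$ of $\Theta_0$.

An arc in the end zone of a chosen path $P$ is *bad* if its head is the tail of a chosen $a_l$ that is not an end of $P$, or the tail of an arc in the end zone of another chosen path. Its head can be a tail for only one $a_l$ or one end zone. So, given $P$, the arc is bad with probability at most $3r/(h-2)$. The expected number of bad arcs is at most

$$(3r+3)\cdot 2r\cdot\frac{3r}{h-2}<1.$$

Take a choice with no bad arc. On the union of $V(\Theta_0)$ and the end zones, the map is an isomorphism onto an induced subgraph. A connected set of at most $r$ vertices of $\Theta$ lies in this union or in one chosen path. So we have an $r$-local theta, a contradiction. $\square$

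Let $X_0$ be the set of cells that contain a heavy node. At each ordinary node *reserve* three leaving arcs, or all of them if there are fewer. For a cell $x\notin X_0$, let $N^*(x)$ be the set of other cells that send an arc to $x$ or receive a reserved arc from $x$. These cells are neighbors of $x$, and $\rho(N^*(x))\le d'-1$.

**Lemma 6.** *There is a path $P=x_1,\dots,x_m$ in $\Gamma-X_0$ such that $x_j\notin N^*(x_i)$ for $j\ge i+2$, and $\rho(P)\ge 4b+12+3q$.*

*Proof.* For a path $x_1,\dots,x_i$ in $\Gamma-X_0$ with the first property, put

$$X_i=X_0\cup\{x_1,\dots,x_i\}\cup N^*(x_1)\cup\dots\cup N^*(x_{i-1}).$$

Call the path *promising* if $\beta(X_i)$ exists and contains a neighbor of $x_i$. Each single cell of $\beta(X_0)$ is a promising path. Let $P=x_1,\dots,x_m$ be a longest one, and let $S=X_m\cup N^*(x_m)$.

We show that $\rho(S)\ge k$. This is clear if $\beta(S)$ does not exist. If $\beta(S)$ is a proper subset of $\beta(X_m)$, then some cell of $N^*(x_m)\cap\beta(X_m)$ has a neighbor in $\beta(S)$, and appending this cell gives a longer promising path. So $\beta(S)=\beta(X_m)$. Let $x$ be a neighbor of $x_m$ in this set. Appending $x$ does not give a promising path, so $\beta(S\cup\{x\})$ does not exist. Hence $\rho(S)+1>k$.

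Let $Z$ attain $\rho(P)$. If $x_i\notin Z$, then no large component of $\Gamma-Z$ meets $N^*(x_i)$. Therefore

$$k\le\rho(S)\le|X_0|+|Z|+(d'-1)|Z|\le 3h+d'\rho(P).\qquad\square$$

An arc joining two nonconsecutive cells of $P$ must go from the earlier cell to the later one, and it is not reserved.

By subadditivity, $P$ contains consecutive disjoint subpaths

$$S_0,\ Q_1,\ S_1,\ Q_2,\ S_2,\ Q_3,\ S_3,$$

where each $Q_i$ has $q$ cells and $\rho(S_i)\ge b+3$. Let $Q=Q_1\cup Q_2\cup Q_3$ and $N^*(Q)=\bigcup_{x\in Q}N^*(x)$. *Fix a set $X$ with $|X|\le b$ such that $\beta(X)$ is disjoint from $Q\cup N^*(Q)$.*

Obtain $G_1$ from $G$ by deleting

- all arcs whose tail is in a cell of $N^*(Q)\setminus P$, and
- all arcs with an end in $Q$ that are not reserved, do not lie inside a knot, and do not join consecutive cells of $P$.

Every node keeps all, none, or at least three of its leaving arcs, and every knot keeps all or none of its arcs. So the cells of $G_1$ are cells of $G$, of the same type. Its cell graph $\Gamma_1$ contains $P$ and $\Gamma[\beta(X)]$. In $\Gamma_1$ each cell of $Q$ is adjacent only to its two neighbors on $P$.

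Obtain $G_2$ from $G_1$ by deleting the arcs with tail in the last cell of each $Q_i$, and let $\Gamma_2$ be its cell graph. The last cell but one of $Q_i$ has degree one in $\Gamma_2$; we take it as the terminal $t_i$. Let $R_i$ be the subpath of $P$ from the first cell of $S_{i-1}$ to $t_i$. These are three disjoint paths of $\Gamma_2$, and

$$R_i\text{ meets }\beta(X\cup Z)\text{ whenever }|Z|\le2. \tag{2}$$

**Lemma 7.** *No connected triangle-free induced subgraph of $I(G_2)$ contains, for each $i$, an arc $z_i$ with tail in $t_i$. In particular, $G_2$ has no good tripod.*

*Proof.* Suppose that there is such a subgraph. In it take an induced path from $z_1$ to $z_2$. If $z_3$ is not on this path, add a shortest path from $z_3$ to a vertex that has a neighbor on it, and delete the vertices strictly between the first and the last such neighbor. As there is no triangle, we obtain an induced tree $T$. It is the union of three paths $T_1,T_2,T_3$ from a vertex $a$ to $z_1,z_2,z_3$, disjoint apart from $a$.

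One of the first two cells of $Q_i$ is an ordinary node $o$. Suppose that the tail of $a$ lies beyond $o$ in $Q_i$. Then both paths $T_j$ with $j\ne i$ contain an arc leaving $o$. These two arcs conflict, although $T$ is induced. So the tail of $a$ is not in the cells number $3,\dots,q$ of any $Q_i$.

Let $y_i$ be the first arc of $T_i$, starting from $a$, that conflicts with an arc whose tail is in $t_i$. Its tail is in cell number $q-2=r+2$ of $Q_i$. Hence $T_i-a$ has a subpath $L_i$ with $r$ vertices that ends at $y_i$. The tails of these arcs are in the cells number $3,\dots,q-2$ of $Q_i$.

For $i\ne j$, consider $\beta(X)$, $S_i$, $S_j$, and the last two cells of each of $Q_i$ and $Q_j$. Together they form a connected set in $\Gamma_1$. The arcs of $G_1$ with tails in this set induce a connected subgraph of $I(G)$, whose only neighbors in $L_i\cup L_j$ are $y_i$ and $y_j$. So $I(G)$ has an induced path $P_{ij}$ that begins with $L_i$ and ends with the reverse of $L_j$.

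Cut each $T_i$ after $y_i$, and take two copies of the resulting tree. For $(i,j)=(1,2),(2,3),(3,1)$, attach a copy of $P_{ij}$ to the first tree along $L_i$ and to the second tree along $L_j$. This gives an $r$-long theta with a map to $E$. Each overlap has $r$ vertices. So every connected set of at most $r$ vertices lies in one of the two trees or in one of the three paths. The map is therefore $r$-local, a contradiction.

The last assertion follows from Lemma 4. $\square$

For a set $K$ of cells, let $N(K)$ be its set of neighbors in $\Gamma-X$. Call $K\subseteq\beta(X)$ *small* if it is connected, it is not large, and $|N(K)|\le2$. *Let $C$ be the set of cells of $\beta(X)$ that lie in no small set.* Then

$$x\in\beta(X\cup Z)\quad\text{whenever } x\in C,\ x\notin Z,\ |Z|\le2, \tag{3}$$

since otherwise the component of $x$ in $\Gamma-X-Z$ would be small.

**Lemma 8.** *The pair $(X,C)$ satisfies* (D1).

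*Proof.* Let $K,K'$ be small sets that intersect or are adjacent, neither containing the other. Then $N(K)$ meets $K'$ and $N(K')$ meets $K$, so $|N(K\cup K')|\le2$. The set $\beta(X\cup N(K)\cup N(K'))$ is disjoint from $K$ and from $K'$, and it is contained in $\beta(X\cup N(K\cup K'))$. So the latter set is not $K\cup K'$. Hence $K\cup K'$ is small.

It follows that the components of $\beta(X)-C$ are the maximal small sets. The other pieces are components of $\Gamma-X$ that are not large, and they have no neighbor in $C$. $\square$

**Lemma 9.** *The pair $(X,C)$ satisfies* (D2), (D3) *and* (D4).

*Proof.* Fix $x\in C$. A cell $z\ne x$ *blocks* a set of arcs entering $x$ from other cells if it meets every path of $\Gamma_2-x$ from their tails to the terminals.

**Claim 1.** *At least three links meet $x$.*

Let $K$ consist of $x$ and the pieces adjacent to it. Then $N(K)$ is the set of cells $y$ for which the link $L(x,y)$ exists. If $|N(K)|\le2$, then (3) gives $K=\beta(X\cup N(K))$. Then $\beta(X\cup N(K)\cup\{x\})$ is a piece, contrary to (D1).

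**Claim 2.** *$G_2$ has a tripod with root $x$. If no cell blocks a pair of arcs entering $x$ from other cells, then some such tripod uses both.*

Let $|Z|\le2$ and $x\notin Z$. Some $R_i$ avoids $Z$. By (2) and (3) it is joined to $x$ inside $\beta(X\cup Z)$. So Menger's theorem gives the tripod.

The sets of cells that can be joined to the terminals by disjoint paths of $\Gamma_2-x$ are the independent sets of a matroid [19]. We have just seen that the neighbors of $x$ have rank three. By Menger's theorem the tails of the two arcs form an independent pair, so a third neighbor can be added to it.

**Claim 3.** *Let $e\in L(x,y)$ enter $x$. Let $J(e)$ be a path from the tail of $e$ to $y$ whose cells other than $y$ lie in one piece. Then no cell outside $J(e)$ blocks $\{e\}$.*

Such a path exists by the definition of a link. Let $z\notin J(e)\cup\{x\}$. Some $R_i$ avoids $x$ and $z$. It meets $\beta(X\cup\{x,z\})$, and this set contains $y$ by (3). This proves the claim.

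If $e$ and $e'$ enter $x$ and belong to different links, then $J(e)$ and $J(e')$ are disjoint. By Claims 2 and 3 the two arcs lie in a common tripod with root $x$, and by Lemma 7 this tripod is not good. If $x$ is ordinary this is impossible, which proves (D2). If $x$ is a knot, then $e$ and $e'$ must enter two different ports. Every link that meets a knot enters it, so Claim 1 gives (D3).

Now let $x$ be a diamond with nodes $z,u,v,w$, named as in Section 3. Suppose that a pendant piece $K$ sends arcs to two ports. Take a tripod with root $x$. It is not good, so its legs enter the three ports. There are three cases.

*Case 1. Exactly one leg meets $K$.* Reroute this leg inside $K$ so that it enters a different port. The new tripod is good.

*Case 2. At least two legs meet $K$.* Let $e$ be an arc from $K$ to a port, and let $e'$ be an arc of a link entering the same port. A cell outside $K$ misses one of these two legs, so it does not block $\{e\}$. A cell of $K$ does not block $\{e'\}$, by Claim 3. So Claim 2 gives a tripod that uses $e$ and $e'$, and it is good.

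*Case 3. No leg meets $K$.* Delete $(z,u)$ from $G_2$. Then $z$ becomes a sink, $u,v,w$ become ordinary nodes, and the other cells are unchanged. By symmetry $K$ sends arcs to $v$ and $w$, or to $u$ and $v$.

In the first case take the root $v$. Keep the leg at $v$, and extend the other two legs by $(u,v)$ and by a path through $K$ from $w$ to $v$. In the second case take the root $u$. Keep the leg at $u$, and extend the other two by $(u,w)$ and by a path through $K$ from $v$ to $u$. In both cases we obtain a good tripod in $G_2-(z,u)$, to which Lemma 4 applies.

Each case contradicts Lemma 7. This proves (D4). $\square$

**Theorem 10.** *For every $r\ge3$ there is an integer $k$ such that every directed graph with no $r$-local theta has a decomposition $(X,C)$ with $|X|\le k$. For fixed $r$ it can be found in polynomial time.*

*Proof.* Existence has been proved above. To find one, try every set $X$ with $|X|\le k$. If $\beta(X)$ does not exist, take $C=\emptyset$. Otherwise list the small sets by deleting at most two more cells in all ways, and compute $C$. Then test (D1)–(D4). $\square$

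## 5. The pMP, when $G$ has no local theta

The *table* of a set $A\subseteq E$ is the function $f_A$, where $f_A(j)$ is the least cost of a stable set of $j$ arcs of $A$, or $\infty$ if there is none. If disjoint sets have no conflicts between them, the table of their union is the $(\min,+)$ convolution of their tables. We compute $f_E$ recursively.

Let $(X,C)$ be given by Theorem 10. A *boundary node* is a node in a cell of $X\cup C$. Arcs of different parts can conflict only at boundary nodes. A *restriction* of a part is obtained by deleting from it, at each boundary node, the entering arcs, the leaving arcs, both, or neither. A part touches at most $4k+8$ boundary nodes, so it has at most $\kappa=4^{4k+8}$ restrictions. *Suppose that the tables of all restrictions are known.*

To *settle* a boundary node $v$ means to do one of the following.

- Delete all arcs leaving $v$.
- Choose a part, and delete all arcs entering $v$ and all arcs leaving $v$ that are not in this part.

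Every stable set survives at least one of these choices. Afterwards no two parts conflict at $v$.

We settle all nodes in the cells of $X$ in each of the at most $(|E|+1)^{4k}$ possible ways, and take the minimum of the resulting tables. Fix one way. From now on, parts and links consist of their remaining arcs. Note the following fact.

**(T)** *If $A$ is a union of restrictions of distinct parts that together meet at most two cells of $C$, then $f_A$ can be computed in polynomial time.*

Indeed, we settle the at most eight nodes of these cells in all ways and take convolutions.

We now define an undirected graph $M$ and a family of disjoint arc sets, called *base sets*. Each edge of $M$ *carries* a set of arcs and *replaces* some base sets. The vertices of $M$ include the *junctions*, which are the ordinary nodes in $C$ and the ports of the knots in $C$.

1. The union of the parts that meet no cell of $C$ is a base set.

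2. For an ordinary node $v\in C$, the union $A_v$ of the parts pendant at $v$ is a base set. For a port $v$ put $A_v=\emptyset$.

3. A link $L$ touches the cells of $C$ in at most two junctions $v,w$, fixed by the decomposition. For $U\subseteq\{v,w\}$, let $L_U$ be the set of arcs of $L$ with no end in $\{v,w\}\setminus U$. The set $L_\emptyset$ is a base set. Add a vertex $L$ and the edges $vL$, $wL$, $vw$, corresponding to $U=\{v\},\{w\},\{v,w\}$. The edge for $U$ carries $L_U\cup\bigcup_{u\in U}A_u$. It replaces $L_\emptyset$ and the sets $A_u$ with $u\in U$.

4. For a triangle knot $D\in C$, the union $B$ of its pendant parts, other than its own three arcs, is a base set. Add a vertex $D$ and an edge $vD$ for each port $v$. This edge carries $B$ together with the arc leaving $v$, and it replaces $B$.

5. For a diamond in $C$ with nodes $z,u,v,w$, consider its pendant parts other than its own five arcs. By (D4) they can be grouped into base sets $B_u,B_v,B_w$ so that $B_x$ enters no port other than $x$. Add two vertices $v',w'$ and the following edges.

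| edge | carries | replaces |
|---|---|---|
| $uv'$ | $B_u\cup\{(u,v)\}$ | $B_u$ |
| $uw'$ | $B_u\cup\{(u,w)\}$ | $B_u$ |
| $vv'$ | $B_v\cup\{(v,z)\}$ | $B_v$ |
| $ww'$ | $B_w\cup\{(w,z)\}$ | $B_w$ |
| $v'w'$ | $B_u\cup B_v\cup B_w\cup\{(z,u)\}$ | $B_u,B_v,B_w$ |

In items 4 and 5 each arc of the knot has its own edge. Two of these edges share a vertex exactly when their arcs conflict. Such an edge covers a port exactly when its arc leaves that port.

Two edges of $M$ that replace the same base set always share a vertex. For a matching $N$ of $M$, let $\mathcal A(N)$ consist of the sets carried by its edges and the base sets that it does not replace.

**Lemma 11.** *For each matching $N$, the sets in $\mathcal A(N)$ are disjoint and have no conflicts between them. Every stable set of remaining arcs is contained in $\bigcup\mathcal A(N)$ for some matching $N$.*

*Proof.* Disjointness follows from the construction. A conflict between different sets could only occur at a node in a cell of $C$. At an ordinary node $v$, only one set of $\mathcal A(N)$ has arcs: the set carried by the edge covering $v$, or $A_v$ if there is no such edge.

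Suppose that an arc $e$ leaving a node $v$ of a knot is present. The arcs of the knot that conflict with $e$ are absent. The arcs of links entering $v$ are absent too, because either $v$ is covered by the edge of $e$, or $v$ is not a port. All other arcs entering $v$ lie in the set that contains $e$. This proves the first assertion.

Let $S$ be stable. For each link $L$, let $U$ be the set of junctions touched by $S\cap L$, and take the corresponding edge if $U\ne\emptyset$. Take also the edge of each arc of $S$ that lies inside a knot of $C$. Let $N$ be the resulting set of edges.

At an ordinary node, $S$ has either a single leaving arc or only entering arcs. So by (D2) the node is covered at most once. At a port only one link is involved, by (D3), and $S$ cannot have both an entering and a leaving arc. Hence $N$ is a matching, and $S\subseteq\bigcup\mathcal A(N)$. $\square$

So the table that we need is the minimum, over all matchings $N$, of the convolution of the tables of the sets in $\mathcal A(N)$. The tables of these sets are available by (T).

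**Lemma 12.** *This minimum can be computed with error probability at most $\varepsilon$, in time polynomial in $|E|$, $W$ and $\log(1/\varepsilon)$.*

*Proof.* For a set $A$ of arcs let

$$P_A(s,t)=\sum_{j:\,f_A(j)<\infty}s^jt^{f_A(j)}.$$

Let $\Pi$ be the product of $P_A$ over all base sets. For an edge $e$ of $M$, let $\omega_e$ be the polynomial of the set that it carries, divided by the polynomials of the sets that it replaces. Then $\Pi\prod_{e\in N}\omega_e=\prod_{A\in\mathcal A(N)}P_A$ for each matching $N$.

Add an isolated vertex if necessary, so that $M$ has even order, and number its vertices. Take a variable $\xi_e$ for each edge. Define a skew-symmetric matrix $\Omega$ whose entry in position $i<j$ is $1+\xi_e\omega_e$ if $e=ij$ is an edge, and $1$ otherwise.

A skew-symmetric matrix of even order with all entries above the diagonal equal to $1$ has Pfaffian $1$. So expanding in the variables $\xi_e$ gives

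$$\Pi\cdot\operatorname{Pf}\Omega=\sum_{N}\pm\prod_{e\in N}\xi_e\prod_{A\in\mathcal A(N)}P_A(s,t), \tag{4}$$

where $N$ ranges over all matchings of $M$. Different matchings give different monomials in $\xi$, and the polynomials $P_A$ have nonnegative coefficients. So nothing cancels in (4). The required value at $j$ is the least $\gamma$ for which the coefficient of $s^jt^\gamma$ is a nonzero polynomial in $\xi$.

Replace the variables $\xi_e$ by independent random integers from $\{1,\dots,\Delta\}$. A nonzero coefficient vanishes with probability at most $|V(M)|/\Delta$, by [20]. The polynomial (4) has degree at most $|E|$ in $s$ and $|E|W$ in $t$, so a value of $\Delta$ with polynomially many bits suffices for all coefficients.

We evaluate the left side of (4) by elimination at the integer points with $1\le s\le|E|+1$ and $1\le t\le|E|W+1$, where all denominators are positive. Then we interpolate. All numbers have polynomially many bits. $\square$

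**Theorem 13.** *Fix $r\ge 3$. For directed graphs with no $r$-local theta, the pMP can be solved by a randomized algorithm with bounded error in time polynomial in $|V|$ and $W$. The UFLP, with arbitrary rational costs, can be solved in deterministic polynomial time.*

*Proof.* A restriction of a part is a subgraph of $G$, so it has no $r$-local theta. By (D1) it has at most $|E|/2$ arcs, or at most one arc. Hence the recursion has depth $O(\log|E|)$. The parts are disjoint, so the subproblems at depth $i$ have at most $\kappa^i|E|$ arcs in total. Thus there are polynomially many nonempty subproblems, and we choose $\varepsilon$ accordingly. An optimal solution is found by deleting arcs one at a time as long as the optimal value does not change.

The UFLP asks for a stable set of minimum cost, where the opening cost of $u$ is subtracted from the cost of each arc $(u,v)$. We use the same recursion, with each table replaced by a single optimal value. Give each edge of $M$ the value of the set that it carries, minus the values of the sets that it replaces. By Lemma 11 we then need a matching of minimum weight, which is found by the algorithm of Edmonds [14]. $\square$

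## 6. The dichotomy

Let $\mathcal F$ be a finite set of patterns, and let $r\ge3$ be an upper bound on their numbers of arcs. A *selection* is a set $\mathcal F'$ obtained by choosing one component of each member of $\mathcal F$. Note that $\mathcal C(\mathcal F')\subseteq\mathcal C(\mathcal F)$.

**Lemma 14.** *The following conditions are equivalent, and it is decidable from $\mathcal F$ whether they hold.*

*(a) For every $\ell$, the class $\mathcal C(\mathcal F)$ contains a disjoint union of $\ell$ directed graphs whose intersection graphs are $\ell$-long thetas.*

*(b) For some selection $\mathcal F'$, the class $\mathcal C(\mathcal F')$ contains a graph whose intersection graph is an $r$-long theta.*

*(c) For some selection $\mathcal F'$, the class $\mathcal C(\mathcal F')$ contains a graph with an $r$-local theta.*

*Proof.* Assume (a), and take $\ell=r|\mathcal F|+r$. Each $F\in\mathcal F$ has a component that is contained in fewer than $r$ of the $\ell$ graphs. Otherwise its components could be placed in different graphs, and the union would contain $F$. Select these components. One of the $\ell$ graphs contains none of them, so (b) holds.

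Clearly (b) implies (c). If (c) holds, apply Lemmas 2 and 1 to $\ell$ disjoint copies of the multigraph with two vertices and three parallel edges. This gives (a).

To decide (b), label each edge of the theta with the way in which its two arcs conflict. There are four possibilities. If one of the three paths is long enough in terms of $r$, it has two disjoint stretches of $r+1$ inner vertices with the same labels. Identify them and discard what lies between. This creates no new labelled connected subgraph with at most $r$ vertices. The proof of Lemma 1 uses only these labelled subgraphs, so it turns the shorter theta into a graph of $\mathcal C(\mathcal F')$. Hence it suffices to examine graphs whose size is bounded in terms of $r$. $\square$

**Theorem 15.** *Let $\mathcal F$ be a finite set of patterns.*

*(i) If the conditions of Lemma 14 hold, then the pMP is strongly NP-hard in $\mathcal C(\mathcal F)$.*

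*(ii) Otherwise the pMP in $\mathcal C(\mathcal F)$ can be solved by a randomized algorithm with bounded error in time polynomial in $|V|$ and $W$, and the UFLP in $\mathcal C(\mathcal F)$ can be solved in deterministic polynomial time.*

*Proof.* Part (i) follows from condition (c) and Theorem 3.

For (ii), let $G\in\mathcal C(\mathcal F)$ and $F\in\mathcal F$. For each component of $F$, find a maximal family of copies of it in $G$ with pairwise disjoint sets of tails.

Suppose that each family has at least $2r^3$ members, and choose one member of each at random. A copy has at most $2r$ nodes. So for an ordered pair of components, the probability that a node of the first copy is a tail of the second is at most $1/r^2$. There are fewer than $r^2$ ordered pairs. Hence some choice gives disjoint copies with no conflicts between them. Then $G$ contains $F$, a contradiction.

Thus some component of $F$ has a family with fewer than $2r^3$ members. The tails of this family, at most $2r^4$ nodes, meet the set of tails of every copy of that component. Let $\mathcal F'$ be the selection of these components, and let $Z$ be the union of these sets of nodes.

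Enumerate the polynomially many stable sets $S_0$ of arcs with tails in $Z$. For each one, delete all arcs with tail in $Z$ and all arcs that conflict with $S_0$. The remaining graph is in $\mathcal C(\mathcal F')$, so it has no $r$-local theta. Theorem 13 then gives the best extension of $S_0$. $\square$

For a single pattern the criterion becomes explicit. Let $\Lambda$ be the pattern with five nodes and arcs $(v,a),(a,a'),(v,b),(b,b')$.

**Corollary 16.** *The class $\mathcal C(\{F\})$ falls under case (ii) of Theorem 15 if and only if every component of $F$ is contained in $Y$ or in $\Lambda$.*

*Proof.* By condition (b), case (ii) holds if and only if each component of $F$ is contained in every graph $D$ such that $I(D)$ is an $r$-long theta.

Let $D$ be such a graph, and let $a$ have degree three in $I(D)$. At most one of its neighbors leaves the head of $a$. Two others are incident with the tail of $a$ and do not conflict, so both enter it. Thus $D$ contains $Y$.

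Since $I(D)$ has no triangle, the head of each arc is the tail of at most one arc. A theta has more edges than vertices, so some two arcs have a common tail. No third arc is incident with this node, and each of the two arcs has another neighbor in $I(D)$. Thus $D$ contains $\Lambda$.

For the converse we use two graphs whose intersection graphs are long thetas. To build $D_1$, start with the vertices of a long theta. Give each one an arc to a new sink, and for each edge $xy$ add a new node with arcs to $x$ and $y$. This graph has no directed path with three arcs. To build $D_2$, take a long directed cycle, and a new node with long disjoint directed paths to two distant nodes of the cycle.

A connected pattern with at most $r$ arcs in $D_2$ is a directed path, a pair of directed paths with a common start, or a copy of $Y$ with its arcs extended to directed paths. If it is also contained in $D_1$, then it is contained in $Y$ or in $\Lambda$. $\square$

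Our last result concerns the randomization. The *exact matching problem* asks whether an undirected graph with some red edges has a perfect matching with exactly $K$ red edges. Let $\mathcal C_0$ be the class of directed graphs whose intersection graph has no induced claw with each edge subdivided once. It is defined by finitely many patterns. Long thetas contain such a claw, so $\mathcal C_0$ falls under case (ii).

**Proposition 17.** *Exact matching reduces in polynomial time to the pMP in $\mathcal C_0$, with costs in $\{0,1,2\}$.*

*Proof.* Let $B$ be the given graph, with an even number of vertices. For each edge $e=uv$ create nodes $e,e'$ and arcs $(u,e),(v,e),(e,e')$. If $e$ is red, add a node $e''$ and the arc $(e'',e)$. Every induced claw of the intersection graph is centered at an arc $(e,e')$ and includes $(e'',e)$, which has degree one. So this directed graph is in $\mathcal C_0$.

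Consider the following cliques of the intersection graph: the arcs leaving $u$, for each $u\in V(B)$, and the pairs $\{a,(e,e')\}$, for each arc $a$ entering a node $e$. Let $w(a)\in\{1,2,3\}$ be the number of these cliques that contain $a$.

The weight of a stable set is at most the number of cliques, with equality if and only if it meets all of them. The stable sets with equality correspond to the perfect matchings of $B$: they contain all arcs entering $e$ when $e$ is in the matching, and the arc $(e,e')$ otherwise. Such a set has size $j=|E(B)|+|V(B)|/2+K$ if and only if the matching has exactly $K$ red edges. So it suffices to solve the pMP with $p=|V|-j$ and costs $3-w$. $\square$

## References

[1] T. Abrishami, M. Chudnovsky, C. Dibek, M. Pilipczuk, and P. Rzążewski, *Max weight independent set in sparse graphs with no long claws*, arXiv:2309.16995.

[2] V. E. Alekseev, *The effect of local constraints on the complexity of determination of the graph independence number*, in Combinatorial-Algebraic Methods in Applied Mathematics, 1982, pp. 3–13 (in Russian).

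[3] M. Baïou and F. Barahona, *On the p-median polytope of a special class of graphs*, IBM Research Report RC23636, 2005.

[4] M. Baïou and F. Barahona, *On the integrality of some facility location polytopes*, SIAM J. Discrete Math., 23 (2009), pp. 665–679.

[5] M. Baïou and F. Barahona, *On the linear relaxation of the p-median problem*, Discrete Optim., 8 (2011), pp. 344–375.

[6] M. Baïou and F. Barahona, *On the p-median polytope and the directed odd cycle inequalities II: Oriented graphs*, IBM Research Report RC25421, 2013.

[7] M. Baïou, L. Beaudou, Z. Li, and V. Limouzy, *On a class of intersection graphs*, arXiv:1306.2498.

[8] T. N. Bui, S. Chaudhuri, F. T. Leighton, and M. Sipser, *Graph bisection algorithms with good average case behavior*, Combinatorica, 7 (1987), pp. 171–191.

[9] P. M. Camerini, G. Galbiati, and F. Maffioli, *Random pseudo-polynomial algorithms for exact matroid problems*, J. Algorithms, 13 (1992), pp. 258–273.

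[10] M. Chudnovsky, M. Pilipczuk, M. Pilipczuk, and S. Thomassé, *Quasi-polynomial time approximation schemes for the maximum weight independent set problem in H-free graphs*, in Proceedings of SODA 2020.

[11] M. Chudnovsky and P. Rzążewski, *Max weight independent set in graphs with no long claws nor large induced bicliques*, arXiv:2611.00411.

[12] M. Chudnovsky and P. Seymour, *The three-in-a-tree problem*, Combinatorica, 30 (2010), pp. 387–417.

[13] Y. Du, *Bipartite exact matching in P*, arXiv:2604.01571.

[14] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards Sect. B, 69 (1965), pp. 125–130.

[15] D. Goel, *Deterministic exact matching in subexponential time*, arXiv:2612.04427.

[16] A. Gyárfás, *Problems from the world surrounding perfect graphs*, Zastos. Mat., 19 (1987), pp. 413–441.

[17] V. Lozin and I. Razgon, *Tree-width dichotomy*, European J. Combin., 103 (2022), 103517.

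[18] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[19] H. Perfect, *Applications of Menger's graph theorem*, J. Math. Anal. Appl., 22 (1968), pp. 96–111.

[20] J. T. Schwartz, *Fast probabilistic algorithms for verification of polynomial identities*, J. ACM, 27 (1980), pp. 701–717.

[21] P. D. Seymour and R. Thomas, *Graph searching and a min-max theorem for tree-width*, J. Combin. Theory Ser. B, 58 (1993), pp. 22–33.

[22] G. Stauffer, *The p-median polytope of Y-free graphs: An application of the matching theory*, Oper. Res. Lett., 36 (2008), pp. 351–354.
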